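# Finite-Sample Equivalence of Subagging and Ridge Regularization for Kernel Interpolators: A Tempered Overfitting Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling is widely believed to regularize an interpolating learner as a ridge penalty would. For kernel machines with random inputs in fixed dimension, even the boundedness of the base learner's risk ("tempered overfitting") has rested on Gaussian or independent-feature models. We prove both statements for every kernel whose Hilbert space is a Sobolev space $H^s$, in every dimension $d\ge3$. This includes the Laplace, Matérn and deep ReLU neural tangent kernels. The Laplace and tangent kernels are also covered for $d=2$.

First, the minimum-norm interpolant has asymptotic excess risk at most a constant times the noise variance. Second, for every square-integrable target, subagging with $k$ out of $n$ points has the risk of ridge regression with penalty $k^{-2s/d}$, up to constants in both directions. Subsampling alone is therefore minimax optimal, while every fixed ratio $k/n$ is inconsistent. A condition on the dimension is necessary: for $d\le2$ and $s>d/2+1$, overfitting is catastrophic and subagging has infinite risk for all $k\ge2$.

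## 1 Introduction

Bagging (Breiman, 1996) and subagging (Bühlmann and Yu, 2002) average an unstable learner over resampled data sets. If the learner fits its training data exactly, the subsampling ratio $\alpha=k/n$ is the ensemble's only regularization parameter.

Su et al. (2026) study this parameter through Hoeffding's variance identity, under which interactions of order $c$ are damped by a factor of at most $\alpha^c$. They argue that interpolators need ratios well below the customary $0.632$. Their analysis takes the bias decay and variance spectrum of the base learner as given. It therefore does not determine the best ratio for an actual learner, or the accuracy reached at that ratio.

For kernel interpolation, the standard model of an overparameterized learner, those two inputs are the whole difficulty. Random designs contain very close points, which force steep slopes, and large holes, in which the fit can grow. Worst-case estimates lose a power of $k$ to the first effect and a power of $\log k$ to the second. This leaves two questions:

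- ***Can subsampling alone regularize a kernel interpolator as well as an explicit penalty?***
- ***Which ratio is optimal, and what determines it?***

We answer both up to constant factors. The contributions are as follows.

- **Tempered Overfitting.** The risk of the interpolant is at most a constant times the optimal penalized population risk (Theorem 4.2). The response needs only a second moment.
- **The Subsampling–Ridge Equivalence.** The bias of subagging is comparable to the ridge bias for every target (Theorem 5.1). This gives matching upper and lower risk bounds for all $1\le k\le n$ (Theorem 5.2).
- **The Optimal Ratio.** For targets of smoothness $\beta\le2s$, the optimal ratio is $\alpha^*\asymp n^{-2\beta/(2\beta+d)}$, and it attains the minimax rate (Corollary 5.3).
- **A Dimension Threshold.** For smooth kernels in one and two dimensions, both tempered overfitting and the equivalence fail (Theorem 6.1). A power-law spectrum alone implies neither.

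## 2 Related Work

### 2.1 Kernel Interpolation and Tempered Overfitting

In fixed dimension, the excess risk of Sobolev kernel interpolation is bounded away from zero. This was shown in increasing generality by Rakhlin and Zhai (2019), Buchholz (2022) and Haas et al. (2023).

Mallinar et al. (2022) predicted from a Gaussian universality ansatz that the risk also stays bounded whenever the kernel eigenvalues follow a power law. Zhou et al. (2024) derived an agnostic version under the same ansatz. Cheng et al. (2024) proved boundedness for independent sub-Gaussian features. For actual kernel features with eigenvalues $j^{-1-a}$, Barzilai and Shamir (2024) obtained a variance bound that grows like $k^{2a}$ up to logarithms. To our knowledge, Theorem 4.2 is the first bound uniform in the sample size for these kernels under random design with $d\ge2$.

### 2.2 Subsampling as Implicit Regularization

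For linear models in proportional asymptotics, subsampling and ridge regularization are exactly equivalent (LeJeune et al., 2020; Patil et al., 2023; Patil and Du, 2023). Patil and Du conjectured a kernel version, and Du and Patil (2024) treat general features under an asymptotic freeness condition. Our equivalence holds only up to constants, but it is non-asymptotic and applies in fixed dimension.

An exact identity is known when subsets come from a determinantal process (Mutný et al., 2020). Lin et al. (2023) obtain optimal rates by averaging interpolants on quasi-uniform subsets of a sphere. Both constructions suppress the close points that ordinary subsampling retains. For nearest neighbors, rate optimality of subagging over Lipschitz classes is due to Biau et al. (2010).

### 2.3 Sampling Inequalities for Scattered Data

We use local polynomial sampling inequalities in the manner of Narcowich et al. (2005). Adapting their scale to the local hole size follows Krieg and Sonnleitner (2024). Bounding the interpolant's norm with disjoint bumps follows Rakhlin and Zhai (2019). These tools do not prevent the interpolant from concentrating in the largest holes. We rule that out by inserting points, an idea related to local modification arguments in percolation.

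## 3 Mathematical Framework

### 3.1 Problem Setup and the Subagged Interpolant

Let $Z_i=(X_i,Y_i)$ be i.i.d. copies of $(X,Y)$, with $X\sim P$ on $\mathcal X$ and $\mathbb EY^2<\infty$. Write
$$f^*(x)=\mathbb E[Y\mid X=x],\qquad \sigma^2=\mathbb E(Y-f^*(X))^2,\qquad \sigma_0^2=\operatorname*{ess\,inf}_x\operatorname{Var}(Y\mid X=x).$$
Norms and inner products without a subscript are those of $L^2(P)$.

**Assumption 3.1 (Design and Kernel).**

(i) $\mathcal X\subset\mathbb R^D$ is either the closure of a bounded Lipschitz domain, with $d=D$, or a compact smooth $d$-dimensional submanifold without boundary. The density of $P$ with respect to volume is bounded above and away from zero.

(ii) The reproducing kernel Hilbert space $H$ of the kernel $K$ equals $H^s(\mathcal X)$ with an equivalent norm, and $\nu:=s-d/2>0$.

**Assumption 3.2 (Dimension).** Either $d\ge3$ or $2\nu<d$.

**Remark 3.3 (Examples).** The Matérn kernel of order $\nu$ satisfies (ii) on domains and on submanifolds (Fuselier and Wright, 2012). The Laplace kernel is the case $\nu=1/2$. The tangent kernel of a deep ReLU network on the sphere $\mathbb S^d$ also satisfies (ii) with $\nu=1/2$ (Bietti and Bach, 2021; Chen and Xu, 2021; Haas et al., 2023).

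For $S\subseteq[n]$, let $u_S$ be the function of smallest $H$-norm with $u_S(X_i)=Y_i$ for $i\in S$. It exists almost surely, is linear in the labels, and lies in the span of the functions $K_{X_i}=K(\cdot,X_i)$, $i\in S$. Put $u_k=u_{[k]}$. The subagged estimator is
$$\hat F_{n,k}=\binom nk^{-1}\sum_{|S|=k}u_S,\qquad \alpha=k/n .$$

Constants $c,C>0$ depend only on $\mathcal X$, $P$ and $K$. In particular, they do not depend on $k$, $n$ or the conditional law of $Y$.

### 3.2 The Hoeffding Spectrum and the Ridge Benchmark

**Lemma 3.4 (Hoeffding, 1948; see also Su et al., 2026).** Suppose $\mathbb E\|u_k\|^2<\infty$. Let $V_q$ be the variance of the order-$q$ part of the Hoeffding decomposition of $u_k(x)$, integrated over $x\sim P$. Then
$$\mathbb E\|u_k-\mathbb Eu_k\|^2=\sum_{q=1}^kV_q,\qquad \mathbb E\|\hat F_{n,k}-\mathbb Eu_k\|^2=\sum_{q=1}^kV_q\prod_{j=0}^{q-1}\frac{k-j}{n-j}.$$
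In particular, the ensemble variance lies between $\alpha V_1$ and $\alpha\sum_qV_q$.

Let $Tg=\int K(\cdot,x)g(x)\,dP(x)$. Then $\langle Tg,f\rangle_H=\langle g,f\rangle$ for $f\in H$. The eigenvalues of $T$ satisfy $\mu_j\asymp j^{-2s/d}$ (Edmunds and Triebel, 1996).

**Definition 3.5 (Induced Penalty).** For subsample size $k$, set
$$\lambda=\lambda_k=k^{-2s/d},\qquad R=\lambda(T+\lambda)^{-1}.$$

The classical bias–variance expression for kernel ridge regression with penalty $\lambda$, exact in the white-noise model, is
$$\|Rf^*\|^2+\frac{\sigma^2}n\sum_j\frac{\mu_j^2}{(\mu_j+\lambda)^2}\;\asymp\;\|Rf^*\|^2+\sigma^2\frac kn. \tag{1}$$
This is our benchmark. Diagonalizing $T$ also gives
$$\inf_{f\in H}\big\{\|f-f^*\|^2+\lambda\|f\|_H^2\big\}=\langle f^*,Rf^*\rangle\le\|f^*\|^2, \tag{2}$$
and this quantity tends to zero as $k\to\infty$.

## 4 Tempered Overfitting of the Base Learner

### 4.1 The Cost of Fitting Arbitrary Labels

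**Lemma 4.1 (Energy Bound).** Under Assumptions 3.1 and 3.2, $\mathbb E\|u_k\|_H^2\le C\lambda^{-1}\mathbb EY^2$ for all $k\ge1$.

*Proof Sketch.* Separating a point from a neighbor at distance $t$ with a narrow bump costs squared norm $t^{-2\nu}$. This is integrable only if $2\nu<d$. For smoother kernels we keep the bump wide and multiply it by one affine factor per neighbor. Each factor costs $t^{-2}$, which is integrable for $d\ge3$. Appendix B gives the full proof.

### 4.2 An Oracle Inequality for Interpolation

**Theorem 4.2 (Tempered Overfitting).** Under Assumptions 3.1 and 3.2, for every $k\ge1$ and $f\in H$,
$$\mathbb E\|u_k-f\|^2\le C\big\{\mathbb E(Y-f(X))^2+\lambda\|f\|_H^2\big\}. \tag{3}$$
Consequently,
$$\mathbb E\|u_k-f^*\|^2\le C\big\{\sigma^2+\langle f^*,Rf^*\rangle\big\},\qquad \limsup_{k\to\infty}\mathbb E\|u_k-f^*\|^2\le C\sigma^2. \tag{4}$$

*Proof Sketch and Methodological Insight.* In a hole $2^j$ times wider than the typical spacing, the sampling inequality loses a factor $2^{2js}$. Such holes are rare, but they are correlated with the interpolant, so we cannot simply multiply by their probability.

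Instead we insert a fixed number $m$ of observations into the hole. The error of the original interpolant there is bounded by local quantities of the enlarged interpolant. These quantities are symmetric in the $k+m$ observations, and exchangeability then gains a factor $2^{-jdm}$. For large $m$ the gain exceeds the loss. Appendix C gives the full proof.

**Remark 4.3 (What Is Not Assumed).** Only the equivalence of norms is used. The kernel need not be translation invariant, and nothing is assumed about its eigenfunctions. The target may be discontinuous or unbounded.

## 5 Finite-Sample Bias–Variance Equivalence and the Optimal Ratio

### 5.1 The Bias of Subagged Interpolation

For $f\in L^2(P)$, let $Mf=M_kf$ be the expectation of the interpolant of the noiseless data $(X_i,f(X_i))_{i\le k}$. By linearity in the labels, $\mathbb E\hat F_{n,k}=Mf^*$.

**Theorem 5.1 (Bias Equivalence).** Under Assumptions 3.1 and 3.2, for every $k\ge1$ and $f\in L^2(P)$,
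$$c\|Rf\|\le\|f-Mf\|\le C\|Rf\|.$$

*Proof Sketch and Methodological Insight.* The lower bound is a strong converse inequality in the sense of Ditzian and Ivanov (1993). Since $M$ and $T$ need not commute, we cannot argue one eigenfunction at a time. We factor $I-M=WR$ and show that $W$ is bounded on $L^2$ and coercive in a rescaled Sobolev norm. By Lemma 4.1, $I-W$ is smoothing, which transfers the lower bound to $L^2$. Appendix D gives the full proof.

### 5.2 Two-Sided Risk Bounds

**Theorem 5.2 (Subsampling–Ridge Equivalence).** Under Assumptions 3.1 and 3.2, for all $1\le k\le n$,
$$c\Big\{\|Rf^*\|^2+\sigma_0^2\frac kn\Big\}\le\mathbb E\|\hat F_{n,k}-f^*\|^2\le C\Big\{\|Rf^*\|^2+\big(\sigma^2+\langle f^*,Rf^*\rangle\big)\frac kn\Big\}.$$
Moreover, $V_1\ge c\sigma_0^2$.

For homoscedastic noise and bounded signal-to-noise ratio, both sides have the order of the ridge risk (1), along the entire regularization path.

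*Proof Sketch.* The upper bound combines Lemma 3.4 with Theorems 4.2 and 5.1. For the lower bound, $M$ nearly reproduces at least $ck$ eigenfunctions, and each of them admits noise of order $\sigma_0^2/n$. Appendix E gives the full proof, together with that of the next corollary.

### 5.3 The Optimal Subsampling Ratio

For $0<\beta\le2s$, let $\mathcal F_\beta=\{T^{\beta/(2s)}g:\|g\|\le1\}$. For $\beta\le s$, this is the unit ball of an equivalent norm on $H^\beta(\mathcal X)$.

**Corollary 5.3 (Consistency and Minimax Rates).** Let Assumptions 3.1 and 3.2 hold, and fix $0<\sigma_0\le\sigma$.

(i) For any $f^*\ne0$, the risk of $\hat F_{n,k}$ tends to zero if and only if $k\to\infty$ and $k/n\to0$.

(ii) With constants that may also depend on $\sigma_0$ and $\sigma$,
$$\sup_{f^*\in\mathcal F_\beta}\mathbb E\|\hat F_{n,k}-f^*\|^2\asymp k^{-2\beta/d}+\frac kn .$$
The classical minimax rate $n^{-2\beta/(2\beta+d)}$ is therefore attained exactly when $\alpha\asymp n^{-2\beta/(2\beta+d)}$.

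**Remark 5.4 (Why Interpolators Need Small Ratios).** These results confirm the recommendation of Su et al. (2026), but the mechanism differs from the one they suggest. A fixed fraction of the interpolant's variance is already of first order, so the total reduction is of order $\alpha$ and no better. Also, as long as $\beta\le2s$, the optimal exponent depends on the target and the dimension but not on the smoothness of the kernel. Classical bootstrap bagging is inconsistent too (Appendix E).

## 6 Concrete Case Study: Smooth Kernels in One and Two Dimensions

Consider the Matérn kernel of order $3/2$ or $5/2$ in the plane. Its eigenvalues follow a power law, so the Gaussian ansatz predicts bounded risk. That prediction is false.

**Theorem 6.1 (Failure in Low Dimension).** Let Assumption 3.1 hold with $d\le2$, $\nu>1$ and $\sigma_0>0$.

(i) As $k\to\infty$, $\mathbb E\big[\|u_k-f^*\|^2\mid X_1,\dots,X_k\big]\to\infty$ in probability.

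(ii) For all $2\le k\le n$, $\mathbb E\|\hat F_{n,k}-f^*\|^2=\infty$.

*Proof Sketch.* Two points at distance $t$ force a slope of order $1/t$. When $\nu>1$, this slope persists over a distance comparable to the typical spacing. The resulting squared error, of order $t^{-2}$, is not integrable for $d\le2$. Joshi et al. (2024) found a related effect for univariate ReLU networks. Appendix F gives the full proof.

**Remark 6.2 (Remaining Cases).** Theorems 4.2 and 6.1 decide every pair $(d,\nu)$ except $d=2$ with $\nu=1$, and $d=1$ with $1/2\le\nu\le1$. We make no claim for these.

## 7 Algorithm Design

The upper bound does not require all $\binom nk$ subsets. The average over $\lfloor n/k\rfloor$ disjoint blocks has mean $Mf^*$ and variance at most $2\alpha\sum_qV_q$. It therefore satisfies the upper bound of Theorem 5.2, at a cost of $O(nk^2)$ operations.

If $|Y|\le1$, the ratio can be chosen from the data:

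1. Split the sample into a training half and a validation half.
2. For $k=1,2,4,\dots$, compute the block average on the training half and clip it to $[-1,1]$.
3. Return the candidate with the smallest validation error.

Hold-out selection among $N$ bounded candidates has expected excess risk at most twice the best one, plus $O((1+\log N)/n)$ (Györfi et al., 2002, Theorem 7.1). Under Assumptions 3.1 and 3.2, the procedure thus attains $n^{-2\beta/(2\beta+d)}$ for every $\beta\le2s$ without knowing $\beta$.

## 8 Conclusion

For Sobolev kernels in dimension at least three, interpolation overfits by only a constant factor, and subagging follows the ridge path $\lambda=k^{-2s/d}$ up to constants. A polynomially small ratio is minimax optimal, and no fixed ratio is consistent. For smooth kernels in lower dimension, close pairs of points destroy both boundedness and the equivalence. The cases in Remark 6.2 remain open, as do the exact constants and their dependence on $d$.

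## Appendix A: Notation and Sobolev Estimates

| Symbol or term | Meaning |
|---|---|
| $B(x,r)$ | the points of $\mathcal X$ at Euclidean distance less than $r$ from $x$ |
| $r$-net | a maximal subset of $\mathcal X$ with pairwise distances at least $r$ |
| $m$ | a fixed integer larger than $2s$ |
| $\chi$ | a fixed smooth function $\mathbb R^D\to[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$ |
| $r$-regular | smooth on $\mathbb R^D$, with all derivatives of order $j$ bounded by $r^{-j}$, for $0\le j\le m$ |
| $\Pi$ | the orthogonal projection in $H$ onto the span of $K_{X_1},\dots,K_{X_k}$ |

For $x\in\mathcal X$ and $r\le1$ we have $cr^d\le P(B(x,r))\le Cr^d$. The $r$-balls around an $r$-net cover $\mathcal X$, and any ball of radius $O(r)$ contains $O(1)$ points of the net. The range of $I-\Pi$ consists of the functions in $H$ that vanish at $X_1,\dots,X_k$.

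The following estimates are standard.

**Lemma A.1.** Let Assumption 3.1 hold, and let $0<r\le1$ and $f\in H$.

(a) If $\varphi$ is $r$-regular and supported in a ball of radius $r$, then $\|\varphi\|_H\le Cr^{-\nu}$.

(b) If $\omega$ is $r$-regular, then $\|\omega f\|_H\le C(\|f\|_H+r^{-s}\|f\|)$.

(c) If $\nu>1$, then $\operatorname{Lip}(f)\le C(r^{\nu-1}\|f\|_H+r^{-1-d/2}\|f\|)$.

(d) Let $\varphi_i$ be finitely many smooth functions. If the support of $\varphi_i$ meets at most $N_i$ of the supports, including its own, then $\|\sum_i\varphi_i\|_H^2\le C\sum_iN_i\|\varphi_i\|_H^2$.

(e) There are $\delta,r_*\in(0,1/4)$ and seminorms $e_{z,r}$ on $H$, for $z\in\mathcal X$ and $r\le r_*$, with two properties. First, $\sum_{z\in\mathcal N}e_{z,r}(f)^2\le C\|f\|_H^2$ for every $r$-net $\mathcal N$. Second, if a set $A$ meets $B(x,\delta r)$ for every $x\in B(z,4r)$, then
$$\sup_{B(z,4r)}|f|\le C\Big(r^\nu e_{z,r}(f)+\sup_{A\cap B(z,5r)}|f|\Big).$$

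*Proof.* For a domain, use the extension operator of Stein (1970), which is bounded on both $L^2$ and $H^s$. For a manifold, use a finite atlas and a partition of unity. This reduces (a)–(c) to $\mathbb R^d$, where the Fourier transform gives
$$\|f(r\,\cdot)\|_{H^s}\asymp r^{-d/2}\big(\|f\|_{L^2}+r^s\|f\|_{H^s}\big).$$
Under this scaling, (a) is the embedding $H^m\subset H^s$, and (b) is the boundedness on $H^s$ of multiplication by a $C_b^m$ function. Part (c) is the embedding $H^s\subset C_b^1$.

For (d), use the Sobolev–Slobodeckij norm on the domain or in charts. Its square is a sum of integrals of squared linear expressions in derivatives at one point $x$, or at two points $x,x'$. Only the indices whose support contains $x$ or $x'$ contribute, and $\sum1/N_i\le2$ over these indices. Apply Cauchy–Schwarz inside the integrals.

For (e), work with the extension or in a chart. Take a Euclidean ball $Q$ of radius $Cr$ containing $B(z,5r)$, and let $e_{z,r}(f)$ be the top-order seminorm $|f|_{H^s(Q)}$. Bounded overlap gives the first property.

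By the Bramble–Hilbert lemma (Dupont and Scott, 1980, for fractional $s$) and Sobolev embedding, there is a polynomial $p$ of degree less than $s$ with $\sup_Q|f-p|\le Cr^\nu e_{z,r}(f)$. The set $B(z,4r)$ contains a $d$-dimensional ball of radius $cr$. Equivalence of norms on polynomials therefore gives
$$\sup_Q|p|+r\sup_Q|\nabla p|\le C\sup_{B(z,4r)}|p|\le C\sup_{A\cap B(z,5r)}|p|+C\delta r\sup_Q|\nabla p|.$$
For small $\delta$ the last term is absorbed on the left. The second property follows by the triangle inequality. ∎

Define the typical spacing $\tau=r_*k^{-1/d}$, so that $k\tau^d\asymp1$ and $\tau^{2s}\asymp\lambda$. After decreasing $r_*$, we may assume that $P(B(x,2\tau))\le1/(2k)$ for all $x$ and $k$.

## Appendix B: Missing Proof of Lemma 4.1

We construct smooth functions $\varphi_i$, depending only on the inputs, with $\varphi_i(X_j)=\mathbf 1\{i=j\}$ and
$$\mathbb E\big[N_i\|\varphi_i\|_H^2\mid X_i\big]\le C\tau^{-2\nu}, \tag{5}$$
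where $N_i$ is as in Lemma A.1(d). This suffices. The function $\sum_iY_i\varphi_i$ interpolates the data, so by minimality and conditioning on $Z_i$,
$$\mathbb E\|u_k\|_H^2\le C\sum_i\mathbb E\big[Y_i^2N_i\|\varphi_i\|_H^2\big]\le Ck\tau^{-2\nu}\,\mathbb EY^2\le C\lambda^{-1}\mathbb EY^2 .$$
Fix $i$, and write $t_j=|X_j-X_i|$ for $j\ne i$.

**Case $2\nu<d$.** Let $\rho=\min(\tau,\min_jt_j/2)$ and $\varphi_i=\chi((\cdot-X_i)/\rho)$. The supports are disjoint, so $N_i=1$. For $a\le1$, a union bound gives $\mathbb P(\rho<a\tau\mid X_i)\le Ca^d$. Hence $\mathbb E[\rho^{-2\nu}\mid X_i]\le C\tau^{-2\nu}$, and Lemma A.1(a) gives (5).

**Case $d\ge3$.** Let
$$\varphi_i(x)=\chi\Big(\frac{x-X_i}\tau\Big)\prod_{j:\,t_j<\tau}\frac{(X_j-x)\cdot(X_j-X_i)}{t_j^2}.$$
This function has the required values. On the support of the first factor, the $j$-th affine factor is at most $2\tau/t_j$ in absolute value, and its gradient has norm $1/t_j$.

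Let $q=\#\{j:t_j<2\tau\}$, so that we may take $N_i=1+q$. Leibniz's rule and Lemma A.1(a) give
$$N_i\|\varphi_i\|_H^2\le C\tau^{-2\nu}(1+q)^{2m+1}\prod_{j:\,t_j<2\tau}\Big(\frac{2\tau}{t_j}\Big)^2\le C\tau^{-2\nu}\prod_{j:\,t_j<2\tau}2^{2m+1}\Big(\frac{2\tau}{t_j}\Big)^2 .$$
Given $X_i$, the $t_j$ are independent. Since $d>2$, the last product has conditional expectation at most
$$\Big(1+C\tau^2\int_{B(X_i,2\tau)}\frac{dP(x)}{|x-X_i|^2}\Big)^{k-1}\le(1+C\tau^d)^{k-1}\le C .$$
This proves (5). ∎

## Appendix C: Missing Proof of Theorem 4.2

Fix $f\in H$. Put $\xi_i=Y_i-f(X_i)$ and $\mathcal Q=\mathbb E\xi_1^2+\lambda\|f\|_H^2$. Let $u=u_k$. Draw $m$ further independent observations, and let $\tilde u=u_{k+m}$.

The function $\tilde u$ is an orthogonal projection of $f$ plus the interpolant of the labels $\xi_i$. Also, $u=\Pi\tilde u$. Lemma 4.1 therefore gives
$$\|u\|_H\le\|\tilde u\|_H,\qquad \mathbb E\|\tilde u\|_H^2\le C\mathcal Q/\lambda. \tag{6}$$

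**Step 1: Levels and holes.** Let $r_j=2^j\tau$, and let $J$ be the largest index with $r_J\le r_*$. For $0\le j\le J$, fix an $r_j$-net $\mathcal N_j$, and let $z_j(x)$ be a nearest net point to $x$, with ties broken in a fixed order.

Call $z\in\mathcal N_j$ *filled* if $\{X_1,\dots,X_k\}$ meets $B(x',\delta r_j)$ for every $x'\in B(z,4r_j)$. Let $L(x)$ be the smallest $j$ for which $z_j(x)$ is filled. If there is none, set $L(x)=J+1$.

For $1\le j\le J+1$, fix a $(\delta r_j/4)$-net $\mathcal W_j$, and put $b_w=B(w,\delta r_j/4)$ for $w\in\mathcal W_j$. Call a set *empty* if it contains none of $X_1,\dots,X_k$. We claim that
$$L(x)=j\ge1\ \Longrightarrow\ \text{some } b_w\subseteq B(x,3r_j),\ w\in\mathcal W_j,\ \text{is empty}. \tag{7}$$
Indeed, $z_{j-1}(x)$ is not filled. Hence $B(x',\delta r_j/2)$ is empty for some $x'$ with $|x'-x|<5r_j/2$. Any $w\in\mathcal W_j$ within distance $\delta r_j/4$ of $x'$ satisfies (7).

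For given $x$ there are $O(1)$ candidates for $w$, so
$$\mathbb P(L(x)=j)\le C\exp(-c2^{jd}). \tag{8}$$

**Step 2: Level zero.** Apply Lemma A.1(e) to $u-f$ at each filled $z\in\mathcal N_0$, and sum:
$$\int_{L=0}(u-f)^2dP\le C\tau^{2s}\|u-f\|_H^2+C\tau^d\sum_{i\le k}\xi_i^2 .$$
By (6), the expectation is at most $C\mathcal Q$.

**Step 3: Inserting points.** Fix $1\le j\le J+1$, and write $r=r_j$. By the volume bounds, there is a constant $\eta\le\delta/16$ such that each ball $B(w,\delta r/8)$ contains points $w_1,\dots,w_m$ at mutual distances at least $4\eta r$. Fix such points for each $w\in\mathcal W_j$, and set
$$b_{w,l}=B(w_l,\eta r),\qquad \varphi_{w,l}=\chi\Big(\frac{\cdot-w_l}{2\eta r}\Big).$$
For fixed $w$, these $m$ functions have disjoint supports and vanish on $\mathcal X\setminus b_w$. Moreover, $\varphi_{w,l}=1$ on $b_{w,l}$.

As $w$ and $l$ vary, each support meets $O(1)$ others. Lemma A.1(a,d) gives $\|\sum a_{w,l}\varphi_{w,l}\|_H^2\le Cr^{-2\nu}\sum a_{w,l}^2$ for all real coefficients. By duality,
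$$\sum_{w,l}\langle g,\varphi_{w,l}\rangle_H^2\le Cr^{-2\nu}\|g\|_H^2\qquad(g\in H). \tag{9}$$

Let $E_w$ be the event that $b_w$ is empty and $X_{k+l}\in b_{w,l}$ for $l=1,\dots,m$.

*Claim.* Let $\Phi\ge0$ be a function of $Z_1,\dots,Z_k$ that vanishes unless $b_w$ is empty. Let $\Psi\ge0$ be a symmetric function of $Z_1,\dots,Z_{k+m}$ with $\Phi\le\Psi$ on $E_w$. Then
$$\mathbb E\Phi\le C2^{-jdm}\,\mathbb E\Psi. \tag{10}$$

By independence, $\mathbb E\Phi\cdot\prod_lP(b_{w,l})=\mathbb E[\Phi\mathbf 1_{E_w}]\le\mathbb E[\Psi\mathbf 1_{E_w}]$. Now replace $(k+1,\dots,k+m)$ in the definition of $E_w$ by any ordered tuple of $m$ distinct indices, requiring the other $k$ points to avoid $b_w$. This produces $(k+m)!/k!\ge k^m$ disjoint events. By symmetry, $\Psi$ has the same integral over each of them. Hence $\mathbb E[\Psi\mathbf 1_{E_w}]\le k^{-m}\mathbb E\Psi$. Since $kP(b_{w,l})\ge c2^{jd}$, the claim follows.

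**Step 4: Levels $1\le j\le J$.** Consider the pairs $(z,w)\in\mathcal N_j\times\mathcal W_j$ with $b_w\subseteq B(z,4r)$. Each $z$ and each $w$ occurs in $O(1)$ pairs. Define
$$\Phi_{z,w}=\mathbf 1\{z\text{ filled},\ b_w\text{ empty}\}\int_{B(z,r)}(u-f)^2dP .$$
By (7), $\int_{L=j}(u-f)^2dP\le\sum_{(z,w)}\Phi_{z,w}$.

Suppose that $z$ is filled and $E_w$ occurs. Write $\tilde u=\sum_{i\le k+m}a_iK_{X_i}$. The function $\varphi_{w,l}$ equals $1$ at $X_{k+l}$ and vanishes at every other input. Thus
$$a_{k+l}=\langle\tilde u,\varphi_{w,l}\rangle_H,\qquad \tilde u-u=\sum_{l=1}^ma_{k+l}(I-\Pi)K_{X_{k+l}} .$$
By Lemma A.1(e), every $g$ in the range of $I-\Pi$ satisfies $|g(x)|\le Cr^\nu\|g\|_H$ on $B(z,4r)$. Equivalently, $\|(I-\Pi)K_x\|_H\le Cr^\nu$ on that ball. The inserted points lie in the ball, so
$$\sup_{B(z,4r)}|\tilde u-u|\le Cr^{2\nu}\sum_l|\langle\tilde u,\varphi_{w,l}\rangle_H| .$$
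Apply Lemma A.1(e) also to $\tilde u-f$, which equals $\xi_i$ at $X_i$. We obtain $\Phi_{z,w}\le\Psi_{z,w}$ on $E_w$, where
$$\Psi_{z,w}=Cr^d\Big\{r^{2\nu}e_{z,r}(\tilde u-f)^2+\sum_{i\le k+m}\xi_i^2\,\mathbf 1\{X_i\in B(z,5r)\}+r^{4\nu}\sum_l\langle\tilde u,\varphi_{w,l}\rangle_H^2\Big\}.$$

This function is symmetric in the $k+m$ observations. By Lemma A.1(e), (9) and (6), and because $d<2s$,
$$\sum_{(z,w)}\mathbb E\Psi_{z,w}\le Cr^{2s}\big(\mathbb E\|\tilde u\|_H^2+\|f\|_H^2\big)+Cr^d(k+m)\,\mathbb E\xi_1^2\le C2^{2js}\mathcal Q .$$
Now (10) gives
$$\mathbb E\int_{L=j}(u-f)^2dP\le C2^{j(2s-dm)}\mathcal Q. \tag{11}$$

**Step 5: The top level.** For $j=J+1$ we have $r_j\asymp1$, so $\mathcal W_j$ has $O(1)$ points and $\lambda^{-1}\asymp2^{2js}$. For each $w\in\mathcal W_j$, apply (10) with
$$\Phi=\mathbf 1\{b_w\text{ empty}\}\|u-f\|^2,\qquad \Psi=C\big(\|\tilde u\|_H^2+\|f\|_H^2\big).$$
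Together with (6) and (7), this proves (11) for $j=J+1$.

Since $dm>2s$, summing (11) over $j$ and adding Step 2 proves (3). Finally, $\mathbb E(Y-f(X))^2=\sigma^2+\|f-f^*\|^2$. The triangle inequality and (2) give (4). ∎

## Appendix D: Missing Proof of Theorem 5.1

Equip $H$ with the inner product $\langle v,f\rangle_\lambda=\langle v,f\rangle+\lambda\langle v,f\rangle_H$ and its norm $\|\cdot\|_\lambda$. Apply Lemma 4.1, and (3) with $f=0$, to the labels $g(X_i)$. This gives
$$\|Mg\|_\lambda\le C\|g\|\qquad(g\in L^2(P)). \tag{12}$$
On $H$ we have $M=\mathbb E\Pi$. Define $\Gamma=(I-M)T$. Then
$$\langle g',\Gamma g\rangle=\mathbb E\big\langle(I-\Pi)Tg',(I-\Pi)Tg\big\rangle_H,$$
so $\Gamma$ is self-adjoint and nonnegative on $L^2(P)$.

**Step 1: Bounding $\Gamma$.** Suppose $f$ vanishes at $X_1,\dots,X_k$ and $\|f\|_H\le1$. With the levels of Appendix C, Lemma A.1(e) gives $\int_{L=j}f^2dP\le Cr_j^{2s}$ for $j\le J$. The same bound holds for $j=J+1$ because $r_{J+1}\asymp1$. Taking the supremum of $\langle g,f\rangle$ over such $f$ yields
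$$\|(I-\Pi)Tg\|_H\le C\sum_jr_j^s\,\|g\mathbf 1\{L=j\}\| .$$
By Minkowski's inequality and (8),
$$\langle g,\Gamma g\rangle=\mathbb E\|(I-\Pi)Tg\|_H^2\le C\lambda\|g\|^2 .$$
Self-adjointness gives $\|\Gamma g\|\le C\lambda\|g\|$, and Jensen's inequality gives $\|\Gamma g\|_H\le C\sqrt\lambda\,\|g\|$. Combined with (12), these show that $G=M-\Gamma/\lambda$ satisfies
$$\|Gg\|_\lambda\le C\|g\|. \tag{13}$$

**Step 2: The upper bound.** Put $W=I-G$. Since $I=R+TR/\lambda$,
$$I-M=(I-M)R+\Gamma R/\lambda=WR .$$
By (13), $W$ is bounded by a constant on $L^2(P)$ and on $(H,\|\cdot\|_\lambda)$. This proves the upper bound.

**Step 3: Coercivity on $H$.** Order the $\tau$-net $\mathcal N_0$. Let $\theta_z=\chi((\cdot-z)/(2\tau))$ and $\chi_z=\theta_z\prod_{z'<z}(1-\theta_{z'})$. Then $\sum_z\chi_z=1$ on $\mathcal X$. Define the random function
$$\omega=\sum_z\chi_z\,\frac{\mathbf 1\{B(z,2\tau)\text{ empty}\}}{\mathbb P(B(z,2\tau)\text{ empty})} .$$
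The denominators are at least $1/2$, so $\omega/C$ is $\tau$-regular. Moreover, $\omega$ vanishes at $X_1,\dots,X_k$, and $\mathbb E\omega=1$ on $\mathcal X$. Lemma A.1(b) gives $\|\omega v\|_H\le C\lambda^{-1/2}\|v\|_\lambda$. Hence, for $v\in H$ and $g\in L^2(P)$,
$$\langle g,v\rangle=\mathbb E\big\langle(I-\Pi)Tg,\,\omega v\big\rangle_H\le C\lambda^{-1/2}\|v\|_\lambda\,\langle g,\Gamma g\rangle^{1/2}. \tag{14}$$

Take $v=RTg$. Then $Wv=\Gamma g$, and $\langle v,f\rangle_\lambda=\lambda\langle g,f\rangle$ for every $f\in H$. In particular,
$$\|v\|_\lambda^2=\lambda\langle g,v\rangle,\qquad \langle v,Wv\rangle_\lambda=\lambda\langle g,\Gamma g\rangle .$$
So (14) implies $\|v\|_\lambda^2\le C\langle v,Wv\rangle_\lambda$, and therefore
$$\|v\|_\lambda\le C\|Wv\|_\lambda. \tag{15}$$
The range of $RT$ equals the range of $T$, which is dense in $H$. Thus (15) holds for all $v\in H$.

**Step 4: Transfer to $L^2$.** Let $v\in L^2(P)$. Then $v=Wv+Gv$ with $Gv\in H$, and $W$ commutes with $G$. By (15) and (13),
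$$\|Gv\|\le\|Gv\|_\lambda\le C\|WGv\|_\lambda=C\|GWv\|_\lambda\le C\|Wv\| .$$
Hence $\|v\|\le C\|Wv\|$. Taking $v=Rf$ proves the lower bound. ∎

## Appendix E: Missing Proofs of Theorem 5.2 and Corollary 5.3

**Theorem 5.2.** The risk equals $\|f^*-Mf^*\|^2$ plus the integrated variance. Theorem 5.1 bounds the first term in both directions. By Lemma 3.4, the variance is at most $\alpha\,\mathbb E\|u_k-f^*\|^2$, and (4) completes the upper bound.

For the lower bound, write $\hat F_{n,k}=\sum_iY_iw_i$, where the functions $w_i$ depend only on the inputs. Applying Theorem 4.2 to independent random signs shows that $\mathbb E\|w_1\|^2<\infty$. By symmetry,
$$\kappa(x,x')=n\,\mathbb E[w_1(x)\mid X_1=x']$$
is the integral kernel of $M$. The conditional mean $\mathbb E[\hat F_{n,k}(x)\mid Z_1]$ equals $\kappa(x,X_1)Y_1/n$ plus a function of $X_1$. The first-order part of the variance therefore satisfies
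$$\alpha V_1=n\int\operatorname{Var}\big(\mathbb E[\hat F_{n,k}(x)\mid Z_1]\big)\,dP(x)\ge\frac{\sigma_0^2}n\|M\|_{\mathrm{HS}}^2, \tag{16}$$
where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm on $L^2(P)$.

Let $\psi_j$ be the orthonormal eigenfunctions of $T$. For $j\le ck$, Theorem 5.1 gives
$$\|\psi_j-M\psi_j\|\le C\lambda/\mu_j\le\tfrac12 .$$
So $\|M\|_{\mathrm{HS}}^2\ge ck$ for all large $k$. For the finitely many remaining $k$ it suffices that $M\ne0$, which holds because $\langle1,M1\rangle_H=\mathbb E\|\Pi1\|_H^2>0$. Hence $V_1\ge c\sigma_0^2$, and Lemma 3.4 completes the proof. ∎

**Corollary 5.3.** For fixed $f^*\ne0$, the quantity $\|Rf^*\|$ is positive, increases with $\lambda$, and tends to zero with $\lambda$. This gives (i).

For (ii), put $\theta=\beta/(2s)\le1$. Then
$$\sup_{f\in\mathcal F_\beta}\|Rf\|=\sup_j\frac{\lambda\mu_j^\theta}{\mu_j+\lambda}.$$
This is at most $\lambda^\theta=k^{-\beta/d}$, and the choice $j=k$ shows that it is at least $c\lambda^\theta$. Since $\mathcal F_\beta$ is bounded in $L^2(P)$, Theorem 5.2 gives (ii). ∎

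**The bootstrap.** Repeated observations impose the same interpolation constraint. Bootstrap bagging is therefore the average of $\hat F_{n,N}$ over the number $N$ of distinct indices in $n$ draws. By the bounded differences inequality, $\mathbb P(N<n/2)\le e^{-cn}$, so $\mathbb E\lambda_N\le C\lambda_n$.

Its mean operator $\bar M=\mathbb EM_N$ thus satisfies $\|\psi_j-\bar M\psi_j\|\le1/2$ for $j\le cn$. The inequality in (16) uses only symmetry and linearity in the labels. It shows that the risk is at least $c\sigma_0^2$ for large $n$. ∎

## Appendix F: Missing Proof of Theorem 6.1

Write the estimator as $\sum_iY_iw_i$. Its risk given the inputs is at least $\sigma_0^2\sum_i\|w_i\|^2$.

We use one consequence of Lemma A.1(c). For $0<a\le1$,
$$\operatorname{Lip}(g)\ge1\ \text{ and }\ \|g\|_H\le Aa^{1-\nu}\quad\Longrightarrow\quad\|g\|\ge c_A\,a^{1+d/2}. \tag{17}$$
To see this, take $r=\epsilon a$ with $\epsilon\le1$ so small that $CA\epsilon^{\nu-1}\le1/2$.

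**Part (i).** Here $w_i$ is the minimum-norm function with $w_i(X_j)=\mathbf 1\{i=j\}$. Call $i$ *paired at distance $t$* if $B(X_i,\tau)$ contains exactly one other input, and that input is at distance $t$ from $X_i$.

For such $i$, the product construction of Appendix B has a single affine factor and gives $\|w_i\|_H\le C\tau^{1-\nu}/t$. Also, $\operatorname{Lip}(tw_i)\ge1$. By (17),
$$\|w_i\|^2\ge c\,(\tau/t)^2/k. \tag{18}$$

Choose $\theta\in(0,1)$ so small that $P(B(x,r)\setminus B(x,\theta r))\ge cr^d$ for all $x\in\mathcal X$ and $r\le1$. For $l\ge0$, let $U_l$ count the indices paired at a distance in $[\theta^{l+1}\tau,\theta^l\tau)$. Since $P(B(x,\tau))\le1/(2k)$, we have $\mathbb EU_l\ge c\theta^{ld}k$ for $k\ge2$.

A ball of radius $\tau/2$ that contains a paired point contains at most two inputs. Moving one input affects only points within distance $\tau$ of its old or new position, so it changes $U_l$ by $O(1)$. The Efron–Stein inequality gives $\operatorname{Var}U_l\le Ck$.

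By Chebyshev's inequality and (18), for every fixed $\ell$, with probability tending to one,
$$\sum_i\|w_i\|^2\ge c\sum_{l<\ell}\theta^{l(d-2)}\ge c\,\ell .$$
Since $c$ does not depend on $\ell$, part (i) follows.

**Part (ii).** Fix distinct inputs $X_1,X_3,\dots,X_n$, and let $t=|X_2-X_1|$ tend to zero. Constants in this part may depend on the fixed inputs and on $n$. We have
$$w_1=\binom nk^{-1}\sum_{S\ni1}w_{S,1},$$
where $w_{S,1}$ is the minimum-norm function equal to $1$ at $X_1$ and to $0$ at the other inputs of $S$.

The terms with $2\notin S$ are fixed Lipschitz functions. The terms with $2\in S$ exist because $k\ge2$, and they satisfy $w_{S,1}(X_1)-w_{S,1}(X_2)=1$. Comparing with a fixed bump times one affine factor shows that their $H$-norms are $O(1/t)$.

So for small $t$, the function $tw_1$ has bounded $H$-norm and a Lipschitz constant bounded away from zero. By (17) with $a=1$, we get $\|w_1\|^2\ge c'/t^2$ for some $c'>0$. For $d\le2$, the integral of this bound over $X_2$ diverges. Tonelli's theorem gives $\mathbb E\|w_1\|^2=\infty$. ∎
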